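# On the dimensions in which stationary points of smooth expectations on a cube can be found at the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of simulation calls needed to find an $\varepsilon$-stationary point of a possibly nonconvex expectation on a cube of fixed dimension $n$. If the sampled gradients are uniformly bounded and Lipschitz, a variable sample size method needs $O(\varepsilon^{-2})$ calls for $n\le4$. This is the cost of a bounded number of Monte Carlo estimates of accuracy $\varepsilon$. For $n=5$ the same bound holds up to a polylogarithmic factor. For $n\ge6$, every randomized method that uses sampled values and gradients needs $\Omega(\varepsilon^{-2.001})$ calls in the worst case. Thus the Monte Carlo rate is attainable, up to logarithms, exactly when $n\le5$. If the sampled gradients are bounded and only their expectation is Lipschitz, it is attainable in the same sense exactly when $n\le3$.

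## 1. Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)=\mathbb E\,g(x,\xi)\ \text{ subject to } x\in\Omega=[-1,1]^n, \tag{1}$$

where $f$ is smooth and may be nonconvex. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, which are not observed directly. Given $x$ and $i$, a simulator returns $g(x,\xi^i)$ and $\nabla g(x,\xi^i)$. The *effort* of a method is its number of calls to the simulator. In particular, one evaluation of $f_N(x)=\frac1N\sum_{i\le N}g(x,\xi^i)$ costs $N$. The goal is a point that satisfies

$$\pi(x):=\|P_\Omega(x-\nabla f(x))-x\|\le\varepsilon. \tag{2}$$

Estimating one mean with accuracy $\varepsilon$ already takes about $\varepsilon^{-2}$ calls. How much more does optimization cost? Birgin, Krejić, and Martínez [3] let $N$ rise and fall according to Inexact Restoration rules, and report the total effort as a multiple of one evaluation with the final sample size. In their three-variable examples, with tolerance $10^{-4}$ and $N=10^8$, this multiple lies between 1 and 5. Their theory establishes convergence and does not bound the multiple. We ask when such a bound is possible without convexity or nondegeneracy assumptions.

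Efficient sample size schedules are studied in [13, 14], under assumptions on the convergence rate of the inner solver. For smooth convex problems, stationarity costs $\varepsilon^{-2}$ up to logarithms [8]. For nonconvex problems, the dimension-free rates are $\varepsilon^{-4}$ [9] and, with smooth samples, $\varepsilon^{-3}$ [7]. They are essentially optimal when $n$ grows polynomially with $1/\varepsilon$ [2, 5]. Fixed dimensions are studied, for exact evaluations, in [4, 11, 12, 16].

The main contribution of this work is to determine the dimensions in which the rate $\varepsilon^{-2}$ can be attained for (1). We assume that the sampled gradients are uniformly bounded and require success with probability $2/3$. The worst-case effort is as follows.

| Lipschitz condition on | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log^7(1/\varepsilon))$ | at least $c\,\varepsilon^{-2.001}$ |
|---|---|---|---|
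| every $\nabla g(\cdot,\xi)$ | $n\le4$ | $n\le5$ | $n\ge6$ |
| $\nabla f$ only | not claimed | $n\le3$ | $n\ge4$ |

The upper bounds use only values of the averages $f_N$ along one sample path. The lower bounds allow randomization, gradients, and unlimited reuse of samples.

The algorithm combines two known ideas: the trapping of stationary points by parallel cuts [4, 11], and multilevel Monte Carlo for parametric integrals [10]. The main difficulty is the lower bound, especially for $n=6$. Hidden descending paths go back to [1, 16], and perturbation by bumps with random signs is standard in statistics [15]. A plain path does not suffice here, because smooth noise makes it cheap to follow. The new ingredient is a branching piece of path that is expensive to cross and also too thin to be found by sampling.

Section 2 presents the algorithm and Section 3 bounds its effort. Section 4 contains the worst-case problems and the lower bounds. Section 5 lists what remains open.

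**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $P_\Omega$ is the projection onto $\Omega$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. Second derivatives of $C^{1,1}$ functions are taken almost everywhere. Throughout, $\varepsilon\le1/4$.

## 2. Multilevel trapping algorithm

Let $I_l$ be piecewise multilinear interpolation on the grid of mesh $2^{-l}$ in $\Omega$. Define $\Delta_0u=I_0u-u(0)$ and $\Delta_lu=I_lu-I_{l-1}u$ for $l\ge1$. Given $s\in\{1,2\}$, $A\ge1$, and $\nu\in[1,2s]$, the sample sizes are

$$N_{j,l}=\left\lceil A\varepsilon^{-2}\,2^{-(s-1)\min\{j,l\}}\,2^{-\nu(l-j)_+}\right\rceil .$$

Let $J=\lceil\log_2(12\sqrt n/\varepsilon)\rceil$. For $0\le j\le J$, let $L_j$ be the least integer such that $L_j\ge j$ and $4^{-L_j}\le\varepsilon A^{-1/2}2^{-3j/2}$. The model used on boxes of size about $2^{-j}$ is

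$$\hat f_j=\sum_{l=0}^{L_j}\Delta_lf_{N_{j,l}}.$$

A grid value is computed only when it is first needed, and is then stored.

**Algorithm 2.1.** Let $\eta_0,\dots,\eta_J>0$ be given. Set $Q_0=\Omega$, $x_0=0$, $\alpha_0=0$, and $k\leftarrow0$.

**Step 1** (Stopping test). Let $r_k$ be the length of a longest side of $Q_k$. If $r_k\le\varepsilon/(6\sqrt n)$, return $x_k$. Otherwise define $j$ by $2^{-j}<r_k\le2^{1-j}$.

**Step 2** (Sampling phase). Let $E_k$ be the union of the two cross-sections of $Q_k$ that trisect this side. Compute $\hat f_j$ on $E_k$ and at $x_k$.

**Step 3** (Moving phase). Let $y_k$ minimize $\hat f_j(y)+\alpha_k\|y-x_k\|$ on $E_k$. If the minimum is at most $\hat f_j(x_k)-2\eta_j$, set $x_{k+1}=y_k$. Otherwise set $x_{k+1}=x_k$.

**Step 4** (Cutting phase). Cut $Q_k$ along the cross-section farther from $x_{k+1}$, breaking ties arbitrarily. Let $Q_{k+1}$ be the part that contains $x_{k+1}$. Set $\alpha_{k+1}=\alpha_k+25\eta_j/r_k$ and $k\leftarrow k+1$, and go to Step 1.

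*Remark.* Steps 3 and 4 are the parallel trap of [11], with a margin for errors. As in [3], the sample size both increases and decreases during the run.

## 3. Convergence theory

We use the following assumptions. The second is the analogue of Assumption A2 of [3].

**Assumption A1.** *Every $g(\cdot,\xi)$ is continuously differentiable with $\|\nabla g(x,\xi)\|\le1$ on $\Omega$. The function $f$ is finite and $\nabla f$ is $1$-Lipschitz.*

**Assumption A2.** *Every $\nabla g(\cdot,\xi)$ is $1$-Lipschitz.*

Let $\mathcal P_1$ be the class of problems that satisfy A1, and $\mathcal P_2$ the class of those that satisfy A1 and A2. On $\mathcal P_s$ we run the algorithm with that value of $s$. For a large constant $A_0=A_0(n)$, we take

$$(A,\nu)=(A_0,\tfrac72)\ \text{ if } s=2 \text{ and } n\le4,\qquad (A,\nu)=(A_0\log^5(1/\varepsilon),2s)\ \text{ otherwise}.$$

The first lemma shows that all the models approximate a single perturbation of $f$. For this reason, the errors of the coarse levels are paid only once.

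**Lemma 3.1.** *There are deterministic $\eta_j>0$ with $\sum_j2^j\eta_j\le\varepsilon/(200n)$ for which the following holds with probability at least $0.9$. There is a function $\varphi$ such that $\varphi-f$ is $(\varepsilon/4)$-Lipschitz and $\|\hat f_j-\varphi\|_\infty\le\eta_j$ for all $j\le J$.*

*Proof.* On $\mathcal P_s$, the usual interpolation estimates give $\|\Delta_lg(\cdot,\xi)\|_\infty\le C2^{-sl}$ and $\|f-I_lf\|_\infty\le C4^{-l}$. A piecewise multilinear function attains its maximum modulus at a node. Apply Hoeffding's inequality at the $O(2^{nl})$ nodes of level $l$ and take a union bound. With probability at least $0.9$,

$$\|\Delta_l(f_{N_{j,l}}-f)\|_\infty\le C2^{-sl}\sqrt{(l+1)/N_{j,l}}\qquad\text{for all } 0\le j\le l. \tag{3}$$

Define $\varphi=f-f(0)+\sum_{l\le J}\Delta_l(f_{N_{l,l}}-f)$. In $\hat f_j-\varphi$, the sampling errors of the levels $l\le j$ cancel, because $N_{j,l}=N_{l,l}$. For $l>j$ we have $N_{l,l}\ge N_{j,l}$. Hence (3) and the choice of $L_j$ give $\|\hat f_j-\varphi\|_\infty\le\eta_j$, where

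$$\eta_j=C\varepsilon A^{-1/2}\,2^{-(s+1)j/2}\sum_{l=j}^{L_J}2^{-(s-\nu/2)(l-j)}\sqrt{l+1}.$$

The Lipschitz constant of $\Delta_lu$ is at most $C2^l\|\Delta_lu\|_\infty$. Thus that of $\varphi-f$ is at most $C\sum_j2^j\eta_j$.

If $(s,\nu)=(2,\frac72)$, the sums in $j$ and $l$ converge, and $\sum_j2^j\eta_j\le C\varepsilon A^{-1/2}$. In the other cases, $\sum_j2^j\eta_j\le C\varepsilon A^{-1/2}L_J^{5/2}$. It suffices to take $A_0$ large. □

Next we show that the boxes never lose all their approximately stationary points.

**Lemma 3.2.** *On the event of Lemma 3.1, the returned point satisfies (2).*

*Proof.* Each $j$ is used in at most $2n$ iterations, so $\alpha_k\le\varepsilon/4$ for all $k$. Let $\Gamma_k$ be the union of the facets of $Q_k$ that are not contained in $\partial\Omega$. We claim that

$$\varphi(y)+\alpha_k\|y-x_k\|>\varphi(x_k)\qquad\text{for all } y\in\Gamma_k. \tag{4}$$

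This is vacuous for $k=0$. Both alternatives of Step 3 give

$$\varphi(x_{k+1})+\alpha_k\|x_{k+1}-x_k\|\le\varphi(x_k)$$

and

$$\varphi(y)+\alpha_k\|y-x_{k+1}\|\ge\varphi(x_{k+1})-4\eta_j\qquad(y\in E_k).$$

The first inequality and the triangle inequality preserve (4) on the old facets. The new facet is at distance at least $r_k/6$ from $x_{k+1}$. So the second inequality and the increase of $\alpha_k$ give (4) on it.

At termination, let $z$ minimize $f(y)+\frac\varepsilon2\|y-x_k\|$ on $Q_k$. By (4), $z\notin\Gamma_k$, so $z$ is a local minimizer of this function on $\Omega$. Therefore $-\nabla f(z)$ is within $\varepsilon/2$ of the normal cone of $\Omega$ at $z$, and $\pi(z)\le\varepsilon/2$. Finally, $\pi$ is $3$-Lipschitz and $\|x_k-z\|\le\varepsilon/6$. □

We can now count the calls.

**Theorem 3.1.** *On $\mathcal P_s$, Algorithm 2.1 returns a point that satisfies (2) with probability at least $0.9$. Its effort is at most $C\varepsilon^{-2}$ if $s=2$ and $n\le4$. It is at most $C\varepsilon^{-2}\log^7(1/\varepsilon)$ whenever $n\le2s+1$.*

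*Proof.* The boxes are nested. Hence all the iterations with $j\ge l$ together need only $O(1)$ grid values for the term of level $l$. For $l>j$, an iteration needs $O(2^{(n-1)(l-j)})$ such values. The effort is therefore at most

$$C\sum_{j=0}^J\sum_{l=j}^{L_j}2^{(n-1)(l-j)}\left(1+A\varepsilon^{-2}2^{-(s-1)j}2^{-\nu(l-j)}\right). \tag{5}$$

We have $2^{L_j-j}\le CA^{1/4}\varepsilon^{-1/2}2^{-j/4}$. So, for $n\le5$, the terms $1$ contribute at most $CA\varepsilon^{-2}$. If $s=2$ and $n\le4$, the other terms form a convergent double geometric series. Whenever $n-1\le\nu$, they sum to at most $CA\varepsilon^{-2}\log^2(1/\varepsilon)$. □

**Corollary 3.1.** *On $\mathcal P_1$ with $n\le3$, the same bound can be attained using only sampled gradients, with a fresh sample at each call.*

*Proof.* At a node, $\Delta_lf$ is a bounded combination of $O(1)$ differences $f(x)-f(x')$ with $\|x-x'\|\le C2^{-l}$. Estimate each difference by averaging $N_{j,l}$ independent terms $\langle\nabla g(X,\xi),x-x'\rangle$, with $X$ uniform on the segment $[x',x]$. These terms are unbiased and bounded by $C2^{-l}$. Regard them as drawn in advance for every node and every $j\le l$. Then (3) holds for the resulting interpolants, and the rest of the argument is unchanged. □

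The order $\varepsilon^{-2}$ cannot be improved in any dimension. Let $g(x,\xi)$ be $\xi$ times the first coordinate of $x$, where $\xi=\pm1$ has mean $2\varepsilon$ or $-2\varepsilon$. A point that satisfies (2) reveals the sign of the mean, and this requires $c\varepsilon^{-2}$ samples.

## 4. Worst-case problems and lower bounds

In this section $n=2s+2$ and $d=n-1$. Points are written $z=(t,y)\in\mathbb R\times\mathbb R^d$. We call $t$ the *time* and write $e_t=(1,0)$.

We will build a function with a thin descending channel that passes through $T$ *rooms*. For $s=2$, the channel splits in each room into a tree, and each branch ends in a small chamber. One chamber has an exit. A smooth field indicates both that chamber and the position of the exit. Noise will make it equally expensive to measure the field and to search for the exit directly.

### 4.1. Parameters and a gluing lemma

Let $q$ be a large integer and $T=q^d$. We use the following parameters.

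* For $s=1$: $m=0$, $K=1$, $G=20$, $D=T^{-2}$, and $h=T^{-10}$.
* For $s=2$: $m$ is the least multiple of $5$ with $K:=0.45^{-m/5}\ge T^6$. Further, $G=K^{9/8}$, $D=K^{-1}G^{-3}$, and $h=K^{-30}$.

Let $R=C_1q$ and $\Lambda=C_1G$, where $C_1$ is a large constant, and let $Z=\Lambda T$. In both cases, as $q\to\infty$,

$$\Lambda D\to0,\qquad \frac{Z^2h}{D^2}\to0,\qquad \frac{Z^2h}{D^d}+Z^2D^2K^n\le\frac CT. \tag{6}$$

For $s=2$, the inequality $32\cdot0.45^{17/4}>1$ gives

$$2^{-m}G^2K^2\le1. \tag{7}$$

Let $\theta(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\theta\in C^{1,1}$ and $\theta'\ge\theta(1-\theta)$.

The next lemma lets us insert a channel without creating stationary points.

**Lemma 4.1.** *Let $B,\Phi,\chi$ be $C^1$ functions with $0\le\chi\le1$, and let $F=(1-\chi)B+\chi\Phi$. Let $0<c_0\le1\le M$. Suppose that, at a given point, $B\ge\Phi$, both $\|\nabla B\|$ and $\|\nabla\Phi\|$ are at most $M$, and:*

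*(i) if $\chi<1$, some unit vector $v$ has $\partial_v\chi\le0$ and $\partial_vB\ge c_0$;*

*(ii) if $\chi>0$, some unit vector $v$ has $\partial_v\chi\le0$ and $\partial_v\Phi\ge c_0$;*

*(iii) $(B-\Phi)\|\nabla\chi\|\ge16M^2\chi(1-\chi)/c_0$.*

*Then $\|\nabla F\|\ge c_0/2$ at that point.*

*Proof.* We have $\nabla F=(1-\chi)\nabla B+\chi\nabla\Phi-(B-\Phi)\nabla\chi$. If $\chi\le c_0/(4M)$, the vector in (i) gives $\partial_vF\ge c_0/2$. If $1-\chi\le c_0/(4M)$, use the vector in (ii). Otherwise $\chi(1-\chi)\ge c_0/(8M)$, so the last term has norm at least $2M$. The sum of the first two has norm at most $M$. □

### 4.2. The tree and its field

We work in local coordinates in the room $[0,120]\times[-2,2]^d$. Put $b_k=0.45^{\lfloor k/d\rfloor}$, $t_0=10$, and $t_{k+1}=t_k+10b_k$. Then $b_m=1/K$ and $t_m<101$. Write $\tau_k=(t-t_k)/b_k$.

The box of level $0$ is $[-1,1]^d$. A box of level $k<m$ has half-width $b_k$ in coordinate $a(k)=1+(k\bmod d)$. Removing the middle tenth in this coordinate produces its two children. Boxes of the same level remain disjoint when dilated by $1.2$ about their centers.

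Fix a nondecreasing function $\gamma$, smooth except at $0$, with $\gamma(\tau)=\tau_+$ for $\tau\le0.2$ and $\gamma(\tau)=0.55$ for $\tau\ge1$. The *tree* consists of the $2^m$ curves

$$Y(t)=\sum_{k<m}\pm\, b_k\gamma(\tau_k)\,e_{a(k)}.$$

It forks at the times $t_0,\dots,t_{m-1}$. Its *leaves* are the points $(t_m,Y(t_m))$.

Each room has three independent random parameters:

* a *marked* curve, chosen uniformly, which determines a marked box at each level;
* a vector $p$, uniform in the cube of half-side $1/8$ centered at $e_t/2$;
* a shift $\zeta$, uniform in $[-c_1b_m,c_1b_m]^n$, where $c_1$ is a small constant.

Fix a smooth, odd, nondecreasing $S$ with $S(v)=10v$ near $0$ and $S(v)=1$ for $v\ge0.1$. Fix a smooth nondecreasing $\omega$ such that $\omega=0$ on $(-\infty,-7]$, $\omega'$ increases on $[-7,-6]$, $\omega'=2$ on $[-6,8]$, and $\omega'=0$ on $[9,\infty)$. Define

$$\beta(\tau)=\frac{\omega'(\tau)}{10}\quad(\tau\le0),\qquad \beta(\tau)=\frac{\omega(\tau)-\omega(0)}{S(\gamma(\tau))}\quad(\tau>0).$$

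The function $\beta$ is smooth, since it equals $0.2$ near $0$.

Let $P_k(y)\in[0,1]$ be a smooth cutoff, equal to $1$ on the marked box of level $k$ and supported in its $1.2$-dilate. Choose it with first and second derivatives $O(b_k^{-1})$ and $O(b_k^{-2})$. Let $v_k$ be coordinate $a(k)$ of $y$, measured from the center of that box and oriented toward the marked child. With $\bar z$ denoting the marked leaf, set

$$H_k=-b_k\big[\omega(\tau_k)+\beta(\tau_k)S(v_k/b_k)\big]P_k(y)\qquad(k<m),$$

$$H_m=-\tfrac12\,\omega'(\tau_m)\big[10Gb_m+\langle e_t+Gp,\,z-\bar z\rangle\big]P_m(y).$$

The *field* of the room is $\theta(111-t)\sum_{k\le m}H_k$. Its gradient has norm at most $CG$. Moreover,

$$\|\nabla^2H_k\|\le C/b_k\quad(k<m),\qquad\|\nabla^2H_m\|\le CGK. \tag{8}$$

When added to a slope of $1$, the field makes the marked curve descend and leaves all the others ascending.

**Lemma 4.2.** *Let $\Psi=t+\sum_kH_k$, and consider the tree for $4\le t\le t_m$.*

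*(a) Along the marked curve, $d\Psi/dt\le-1$. At its fork of level $k$, $(\partial_t\Psi,\partial_{v_k}\Psi)=(-1,-2)$.*

*(b) After a curve leaves the marked one, $d\Psi/dt=1$ along it, and $\nabla\Psi=e_t$ at its later forks.*

*(c) For small $c_1$, these statements about directional derivatives hold with error at most $0.1$ at points within distance $2\sqrt n\,c_1b_m$ of the corresponding point of the tree.*

*(d) Within distance $b_m/10$ of an unmarked leaf, the field is constant. Within that distance of $\bar z$, it is affine with gradient $-e_t-Gp$.*

*Proof.* For $k<m$, the derivative of $H_k$ along the marked curve is $-\omega'(\tau_k)$ before $t_k$ and $-2\omega'(\tau_k)$ after it. The bracket in $H_m$ is positive on the support of $H_m$. Hence

$$\partial_tH_m\le-\omega'(\tau_m)\qquad\text{over the marked box of level } m, \text{ for }\tau_m\le8. \tag{9}$$

The intervals $-6\le\tau_k\le8$ cover $[4,t_m]$. At time $t_k$, only $H_k$ has a nonzero gradient on the tree. This proves (a).

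Suppose a curve leaves the marked one at $t_k$. By the definition of $\beta$, $H_k=-b_k\omega(0)$ along it, and also over the whole unmarked child once $\tau_k\ge1$. The earlier terms are constant there and the later terms vanish. This proves (b).

For (c), use (8) and $\sum_{k<m}b_m/b_k\le C$ for the terms with $k<m$. The term $H_m$ vanishes near the forks and near the unmarked branches. Where it meets the marked curve, that curve is parallel to $e_t$, so (9) applies. Statement (d) follows directly from the formulas. □

### 4.3. The channels

List the points of $10\{0,\dots,q-1\}^d$ as $y^1=0,y^2,\dots,y^T$, so that consecutive points are grid neighbors. Place room $i$ with its local origin at $(120(i-1),y^i)$, and draw the parameters of the rooms independently. Let $H^i$ be the field of room $i$, and let $H=\sum_iH^i$. The *exit* $z_i$ of room $i$ is the point with local coordinates $\bar z+\zeta+Dp$. Set $z_0=(-R/2,0)$.

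Channel $i$ is the support of a $C^{1,1}$ function $\chi_i$, which we define in two parts.

*The corridor.* Let $Y(t)$ equal the $y$-part of $z_{i-1}$ until time $-8$ in the local coordinates of room $i$. During $[-8,-7]$, interpolate it, using $\theta$, to $y^i$ plus the $y$-part of the shift of room $i$. With $t^*$ denoting the time of $z_{i-1}$, put

$$\chi_i=\theta\Big(2-\frac{t^*-t}{h}\Big)\prod_{a=1}^d\theta\Big(2-\frac{|y_a-Y_a(t)|}{h}\Big).$$

*The shifted tree.* Use local coordinates whose origin is moved by $\zeta$. Let $\delta_a$ be the distance from $y_a$ to the set of $a$-th coordinates of the tree at time $t$. For $t\ge0$ put

$$\chi_i=\theta\Big(2-\frac{t-t_m}{D}\Big)\prod_{a=1}^d\theta\Big(2-\frac{\delta_a}{w(t)}\Big),\qquad w(t)=h+(t-t_m)_+ .$$

Three kinds of corners are rounded. Near a fork, for $|t-t_k|\le3h$, we have $\delta_{a(k)}=|\sigma|$ with

$$\sigma=|v|-(t-t_k)_+,$$

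where $v$ is coordinate $a(k)$ measured from the fork. In $\sigma$ and in $w$, replace $|\cdot|$ and $(\cdot)_+$ on $[-h/2,h/2]$ by the quadratics that make them $C^1$. The rounded and unrounded definitions of $\chi_i$ agree near $|t-t_k|=3h$.

The components of the channel with $t>t_m+h$ are the *chambers*. The rest, including the corridor, is the *thin part*.

We now define the floor of the channel. Let $\ell_i(t)=-\Lambda(t+R+2i)$, in global time, until local time $5$. Let its slope increase smoothly to $1$ during $[5,6]$ and remain $1$ afterwards. Define $\kappa$ on $[0,\infty)$ by

$$\kappa'(r)=\theta(r/h)\,\theta(2-Gr/D),\qquad\kappa(r)=0\ \text{ for } r\ge2D/G.$$

On channel $i$, set

$$\phi_i=\ell_i+\frac{G}{2D}\Big[\theta\Big(2+\frac{t-t_m}{b_m}\Big)\|y-\bar y\|^2+(t-t_m)_+^2\Big]+\kappa(\|z-z_i\|).$$

The bracket is written in the shifted coordinates, and $\bar y$ is the $y$-part of the nearest leaf. The last term is supported in the marked chamber, at points where $\chi_i=1$.

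Finally, let

$$U_0=\Lambda\int_0^{\|z-z_0\|}\theta(r/h)\,dr,\qquad U_i=(1-\chi_i)U_{i-1}+\chi_i\phi_i,\qquad F_i=U_i+H.$$

Channel $i$ meets the earlier channels only in the marked chamber of room $i-1$. There $\phi_{i-1}\ge-\Lambda(t+R+2i-2)-1$. It follows that

$$\Lambda\le U_{i-1}-\phi_i\le CZ\qquad\text{on channel } i. \tag{10}$$

Each new channel moves the only region of small gradient to the next exit.

**Lemma 4.3.** *For large $q$ and every $i\le T$, $\|\nabla F_i(z)\|\ge c$ whenever $\|z-z_i\|\ge h$. The constant does not depend on $i$.*

*Proof.* For $i=0$, this follows from $\|\nabla H\|\le CG$ and the choice of $\Lambda$. For $i\ge1$, we have $F_i=F_{i-1}$ outside channel $i$, and the channel contains the ball of radius $h$ about $z_{i-1}$. So it suffices to apply Lemma 4.1 on channel $i$, with $B=F_{i-1}$, $\Phi=\phi_i+H$, and a fixed $c_0$. All the directions below have norm between two positive constants, so we do not normalize them.

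First, Lemma 4.2(d) shows that in the marked chamber

$$\Phi=\text{constant}+\frac G{2D}\|z-z_i\|^2+\kappa(\|z-z_i\|). \tag{11}$$

*Forward directions.* At each point of the channel with $t\ge t^*$, there is a bounded vector $V=(1,V_y)$ with $\partial_V\chi_i\le0$. We choose it as follows.

* In the corridor and along the branches, $V=(1,Y'(t))$.
* For $t\ge t_m-h$, $V=(1,(w'/w)(y-\bar y))$.
* Near a fork, $V$ lies in the $(t,v)$-plane. If $|\sigma|\le h$, take $V=(1,0)$. If $\sigma>h$, then $|\partial_v\sigma|=1$, and we take the $V$ that keeps $\sigma$ constant. If $\sigma<-h$, then $\partial_t\sigma=-1$, and we take $V=(1,-1)$, along which $\sigma$ does not increase.

*Condition (i).* Suppose first that $t\le t^*+2h$, and use the unit vector pointing away from $z_{i-1}$. No factor of $\chi_i$ increases along it. Since $\chi_i<1$ implies $\|z-z_{i-1}\|\ge h$, the derivative of $B$ is at least $1$. This follows from (11) for room $i-1$, or from the definition of $U_0$ if $i=1$.

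For later times use $V$. Inside the previous chamber, $V=e_t$ and only the time factor of $\chi_{i-1}$ varies. By (10),

$$\partial_tB\ge\min\{\partial_t(U_0+H),\,\partial_t(\phi_{i-1}+H)\}\ge1/3.$$

Elsewhere $B=U_0+H$. For large $C_1$, we have $\partial_VB\ge\Lambda/4-CG\ge1$. Indeed, $V=e_t$ on the straight initial part of the first corridor, and $\nabla U_0$ is nearly parallel to $e_t$ on the rest of the channels.

*Condition (ii).* In the thin part, the quadratic term of $\phi_i$ has gradient $O(Gh/D)$, which is negligible. By Lemma 4.2, each of the following directions gives $\Phi$ a derivative of at least $1/2$ and does not increase $\chi_i$.

* In the corridor and along the marked curve, away from the forks, use $-(1,Y'(t))$. Before local time $5$, the slope $-\Lambda$ dominates $H$. For $|t-t_m|\le h$ this direction is $-e_t$, along which $w$ does not increase.
* Near a marked fork, orient $v$ toward the marked child. Use $-e_t$ if $\sigma\ge-h$, and $(1,-1)$ if $\sigma<-h$.
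* On the unmarked branches, forks, and chambers, use $V$. The quadratic term does not decrease along $V$ in the chambers.
* In the marked chamber, use the unit vector pointing away from $z_i=(\hat t,\hat y)$, and apply (11).

In the last case we must check that $\chi_i$ does not increase. Measure $y$ from $\bar y$. Where the $a$-th factor varies, $|y_a|\ge w(t)$. Since $w$ is affine in the chamber, the derivative of $|y_a|/w$ along $z-z_i$ is at least

$$\frac{|y_a|\,w(\hat t)-|\hat y_a|\,w(t)}{w(t)^2}.$$

This is nonnegative because $|\hat y_a|\le w(\hat t)$. The time factor varies only for $t>\hat t$.

*Condition (iii).* Let $w$ be the local width, with $w=h$ in the corridor. Each factor $\psi$ of $\chi_i$ satisfies $\|\nabla\psi\|\ge c\,\psi(1-\psi)/w$. The gradient directions of the nonconstant factors are uniformly linearly independent. Indeed, all but at most one have a component bounded away from zero in their own coordinate $y_a$, and the remaining one has no component in those coordinates. Hence

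$$\|\nabla\chi_i\|\ge\frac cw\,\chi_i\sum_\psi(1-\psi)\ge\frac cw\,\chi_i(1-\chi_i).$$

In the chambers, $w\le3D$ and we may take $M=C\Lambda$. In the thin part, $w\le2h$ and we may take $M=CZ/D$. In both cases, (iii) follows from (6) and (10). □

We next show that little of the construction is visible before room $i$ has been crossed. Let $\mathcal G_i$ be generated by all the parameters of the rooms before $i$, the shift of room $i$, and the marked curves and vectors $p$ of the rooms after $i$. The function

$$F^{(i)}=F_i-H^i-\kappa(\|z-z_i\|)$$

is $\mathcal G_i$-measurable.

**Lemma 4.4.** *For almost every $z$ and for $1\le r\le s$,*

$$\mathbb E\big[\|\nabla^r(F_T-F^{(i)})(z)\|^2\,\big|\,\mathcal G_i\big]\le C\big(\mathbf 1_{\{z\in\text{room } i\}}+1/T\big).$$

*Proof.* We treat $r=s$. The same bounds dominate the first derivatives when $s=2$. Write

$$F_T-F^{(i)}=H^i+\kappa(\|z-z_i\|)+\sum_{j>i}\chi_j(\phi_j-U_{j-1}).$$

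The first two terms are supported in room $i$, and for $s=1$ their gradients are bounded. Let $s=2$. A given point lies in the support of $H_k$ with probability at most $2^{-k}$. By (7), (8), and Minkowski's inequality, the root mean square of $\|\nabla^2H^i(z)\|$ is at most

$$C\sum_{k<m}2^{-k/2}/b_k+C2^{-m/2}GK\le C.$$

The Hessian of the second term is $O(1/\|z-z_i\|)$ and vanishes at distances beyond $2D/G$. The conditional density of $z_i$ is at most $C2^{-m}D^{-6}$. Thus the mean square of this Hessian is at most

$$C2^{-m}D^{-6}(D/G)^4=C2^{-m}G^2K^2\le C.$$

At most two terms of the sum over $j$ are nonzero at any point, so we may treat them separately. A given time is also relevant to only $O(1)$ channels.

On the thin part of channel $j$, the derivative of order $s$ is $O(Z/h^s)$. A given point lies in the corridor with conditional probability $O((h/D)^d)$. This is because the center of the corridor is a convex combination of two independent vectors with densities $O(D^{-d})$. The point lies in the thin part of the tree with probability $O(2^m(Kh)^d)$, which is also $O((h/D)^d)$. Since $d-2s=1$, the contribution is $O(Z^2h/D^d)$.

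In a chamber, the derivative of order $s$ is $O(Z/w^s)$, apart from the term $\kappa$. The integral of its square over the chamber is at most

$$CZ^2\int_0^{3D}w^{d-2s}\,dw+C(D/G)^4\le CZ^2D^2.$$

The shift has density $O(K^n)$, and at most one chamber can reach a given point. The contribution is therefore $O(Z^2D^2K^n)$. Now use (6). □

### 4.4. From the channels to a stochastic problem

The rooms occupy a time interval of length $120T$, which does not fit in $[-R,R]^n$. A shear places them side by side. Define

$$\rho(y)=\sum_{i=1}^T120(i-1)\prod_{a=1}^d\theta\Big(\frac{8-|y_a-y_a^i|}6\Big),\qquad \Xi(t,y)=\big(t+\theta(2+8t/R)\,\rho(y),\ y\big).$$

The map $\Xi$ is a bijection. Over room $i$ we have $\rho=120(i-1)$. Between consecutive rooms, $\rho$ interpolates between their values with bounded derivatives.

Thus the preimages of the rooms, and of the corridors between them, lie in $|t|\le240$. The first corridor is not moved. On all these sets, $\Xi$ and its inverse have bounded first and second derivatives. For $x\in\Omega$, put

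$$u(x)=R^{-1}F_T(\Xi(Rx)),$$

and define $u^{(i)}$ and $u_0$ in the same way from $F^{(i)}$ and $U_0$. The function $u_0$ is deterministic. The first and second derivatives of all these functions are bounded by

$$M:=CRZ/h^2\le CT^{380}.$$

Call $x$ *terminal* if $\|\Xi(Rx)-z_T\|<h$. The boundary of the cube creates no other candidates for (2).

**Lemma 4.5.** *If $x\in\Omega$ is not terminal, then some partial derivative satisfies $|\partial_au(x)|\ge c$. Moreover, $x$ is at distance at least $1/4$ from the facet toward which $-\partial_au(x)\,e_a$ points.*

*Proof.* The preimages of the rooms and channels are at distance at least $1/4$ from $\partial\Omega$, and Lemma 4.3 applies on them. Elsewhere $u=u_0$. If the first coordinate of $x$ is at least $-1/4$, the derivative in that coordinate is at least $c\Lambda$. Otherwise the shear is inactive, and $-\nabla u$ has norm $\Lambda$ and points toward $(-1/2,0)$. □

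It remains to conceal $u$ in noise.

**Theorem 4.1.** *Let $s\in\{1,2\}$, let $n\ge2s+2$, and let $\varepsilon$ be sufficiently small. Suppose that a randomized method makes at most $W$ simulator calls and satisfies (2) with probability at least $2/3$ on every problem in $\mathcal P_s$. Then $W\ge c\,\varepsilon^{-2.001}$.*

*Proof.* Unused variables do not change $\pi$, so we may assume $n=2s+2$. Take the largest $q$ with $T^{420}\le1/\varepsilon$, and let $L=\lceil\log_2(1/\varepsilon)\rceil$.

*The noise.* Use a tensor-product orthogonal basis of compactly supported $C^2$ wavelets with vanishing moments of orders $0$ and $1$ [6]. Normalize its elements as $\psi_Q(x)=\psi(2^lx-k)$, where $l=l(Q)\ge0$, and include the scaling functions at level $0$. Let $v$ be a $C^{1,1}$ function supported in $\Omega$. By the Poincaré inequality, its coefficients satisfy

$$4^{sl}|c_Q(v)|^2\le C\operatorname*{avg}_{B(x,C2^{-l})}\|\nabla^sv\|^2\qquad(x\in\operatorname{supp}\psi_Q). \tag{12}$$

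For the scaling functions this uses the compact support of $v$. In the same way, $|c_Q(v)|\le C4^{-l}\|\nabla^2v\|_\infty$.

Keep the indices with $l\le L$ whose supports meet $\Omega$. Define

$$g(x,\xi)=C_2\varepsilon\,u_0(x)+\frac{c_2}L\sum_Q\xi_Q\,2^{-sl}\psi_Q(x),$$

where the $\xi_Q\in\{-1,1\}$ are independent and

$$\mathbb E\,\xi_Q=\frac{C_2\varepsilon L}{c_2}\,2^{sl}c_Q(u-u_0). \tag{13}$$

Since $\varepsilon LM\to0$, these means lie in $[-\frac12,\frac12]$. The supports have bounded overlap at each level. So, for a small constant $c_2$, we have $\|\nabla g\|\le1$, and also $\|\nabla^2g\|\le1$ if $s=2$. Moreover,

$$\|\nabla^2f\|\le C\varepsilon LM\le1,\qquad\|\nabla f-C_2\varepsilon\nabla u\|\le C\varepsilon\,2^{-L}M=o(\varepsilon).$$

Thus the problem belongs to $\mathcal P_s$. For a large constant $C_2$, Lemma 4.5 shows that every point satisfying (2) is terminal.

*A room that receives few calls.* Draw the parameters at random and fix the seed of the method so that its average success probability is at least $2/3$. Let $a_i(x)$ be $1/T$ plus the indicator that $\Xi(Rx)$ is in room $i$. Set

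$$\bar a_i(x)=\sum_{l\le L}\operatorname*{avg}_{B(x,C2^{-l})}a_i .$$

Since $\sum_ia_i\le2$, we have $\sum_i\bar a_i\le4L$. Hence, for some $i$, the expected sum of $\bar a_i$ over all the calls is at most $4LW/T$. Abort the method before this sum would exceed $400LW/T$. By Markov's inequality, its success probability decreases by at most $0.01$.

*Comparison of two laws.* Let a call $(x,\xi^k)$ reveal all the signs $\xi_Q^k$ with $x\in\operatorname{supp}\psi_Q$. These signs determine the simulator's answer. Let $\mathbb P$ be the joint law of the parameters and the resulting transcript. Let $\mathbb P'$ be the corresponding law when $u^{(i)}$ replaces $u$ in (13).

Under $\mathbb P'$, the transcript depends on the parameters only through $\mathcal G_i$. Given $\mathcal G_i$, the point $z_T$ has density $O(D^{-n})$. Therefore the output is terminal with $\mathbb P'$-probability $O((h/D)^n)=o(1)$.

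Two signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have relative entropy at most $C(\mu-\mu')^2$. By the chain rule and (12),

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le C\varepsilon^2L^2\;\mathbb E'\sum_{\text{calls } x}\ \sum_{l\le L}\operatorname*{avg}_{B(x,C2^{-l})}\|\nabla^s(u-u^{(i)})\|^2 .$$

Condition on $\mathcal G_i$ and on the transcript, and apply Lemma 4.4. The rescaling multiplies derivatives of order $s$ by $R^{s-1}$. Hence

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le C\varepsilon^2L^2R^{2s-2}\,\mathbb E'\sum_{\text{calls } x}\bar a_i(x)\le C\varepsilon^2L^3R^{2s-2}\,\frac WT .$$

The output is terminal with $\mathbb P$-probability at least $0.65$. By Pinsker's inequality, the left side is bounded below by a positive constant. Consequently,

$$W\ge c\,\varepsilon^{-2}L^{-3}\,TR^{2-2s}.$$

For both values of $s$, $TR^{2-2s}\ge cT^{3/5}\ge c\,\varepsilon^{-1/700}$. This proves the theorem. □

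Combining Theorems 3.1 and 4.1, we obtain the characterization announced in the introduction.

**Corollary 4.1.** *Let $s\in\{1,2\}$ and let $n$ be fixed. The least worst-case effort needed to satisfy (2) on $\mathcal P_s$ with probability $2/3$ is $\varepsilon^{-2+o(1)}$ if and only if $n\le2s+1$. On $\mathcal P_2$ with $n\le4$, it is $\Theta(\varepsilon^{-2})$.*

## 5. Concluding remarks

For smooth samples on a cube, a total effort of a bounded number of accurate evaluations, such as that observed in [3], can be guaranteed with up to four variables. With five variables it can be guaranteed up to a polylogarithmic factor. With six or more, no sample size schedule and no other use of sampled values and gradients can guarantee it. Smoothness of the individual samples raises the critical dimension from three to five.

Several questions remain. We do not know whether a logarithmic factor is necessary for $n=5$. The exponent $2.001$ was not optimized, and the exact exponents above the critical dimensions are open. For $n=2s+2$, (5) gives the upper bound $\varepsilon^{-5/2}$ up to logarithms. Unbounded domains were not considered. Finally, Algorithm 2.1 was designed for the analysis: only its simulator calls were counted, and it has not been tested numerically.
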